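\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tind}{\hat{\theta}^{\mathrm{ind}}}
\newcommand{\treu}{\hat{\theta}^{\mathrm{reu}}}

\title[Model selection without domain knowledge]{Learning via Model Selection without Domain Knowledge: Cross-validation in the Partition Lattice Solves Robbins' Compound Decision Problem}
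\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the partition lattice Learning Space, a linear regression is learned by selecting a grouping of its coefficients by unpenalized cross-validation and then fitting one value per group. The method was designed for targets with few distinct coefficients. We ask what it learns when the coefficients need not repeat at all, and show that it performs nonparametric empirical Bayes estimation. We consider Gaussian design with $d$ variables, any fixed number of folds, a sample of size $N \gg d$, and coefficients scattered arbitrarily, on the scale of their standard error, around a bounded number of values. If the group values are fitted on an independent sample of a suitable size $o(N)$, then the learned hypothesis is, to first order, Robbins' oracle rule applied to ordinary least squares. No permutation equivariant estimator computed from both samples is better to first order. If instead the first sample is reused, the method reproduces ordinary least squares and gains nothing. The oracle inequality behind these results already holds when $N$ is a large constant multiple of $d$. Its proof represents the cross-validation error as a saddle value and uses a discrepancy argument to count the partitions that can minimize it.
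\end{abstract}

\maketitle

\section{Introduction}

A family of candidate models is usually chosen in the hope that one of its simple members contains the target. Marcondes and Peixoto \cite{MP} develop this idea through Learning Spaces, which are partially ordered families of models built from domain knowledge. One of their main examples is the partition lattice for linear regression, in which a model requires certain variables to share a coefficient. A partition is selected by minimizing the $k$-fold cross-validation error, with no penalty. The shared coefficients are then estimated, either with an independent sample or by reusing the first one.

In their analysis, the benefit of this procedure comes from a small target model, and no gain over least squares is predicted when all coefficients are distinct. One might even expect a loss in that case. With $d$ variables, cross-validation is minimized over $e^{(1+o(1))d\log d}$ partitions, which leaves ample room for overfitting, and the independent sample takes data away from the selection step.

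In this paper, we ask \textit{what the procedure learns when no two coefficients need be equal}. We find that it learns the best coordinatewise shrinkage of the least squares estimator, which is the rule an oracle would use if it knew the empirical distribution of the coefficients. The procedure is given no prior, penalty, bandwidth or noise level. The independent sample is essential, although it may be a vanishing fraction of the data: learning by reusing, on the very same selected model, returns least squares.

\section{Background}

In the compound decision problem of Robbins \cite{Robbins}, one observes $\theta+\tau g$, in which $\theta\in\R^d$ is fixed and $g\sim N(0,I_d)$, and competes with the best rule that applies one function to every coordinate. Its risk is
\begin{equation}\label{oracle}
r(\theta,\tau)\coloneqq\min_{t:\R\to\R}\E\|t(\theta+\tau g)-\theta\|^2,
\end{equation}
with $t$ measurable and acting coordinatewise. The minimum is attained by the posterior mean under the empirical distribution of $\theta$,
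\begin{equation}\label{rule}
t^\star(x)=\frac{\sum_{i=1}^d\theta_i\,e^{-(x-\theta_i)^2/2\tau^2}}{\sum_{i=1}^d e^{-(x-\theta_i)^2/2\tau^2}}.
\end{equation}
The identity function gives $r(\theta,\tau)\le d\tau^2$. Linear shrinkage and thresholding are also among the competitors.

The link with partitions is algebraic. If a vector is constant on the blocks of a partition, then so is its image under any function $t$. Hence, a partition model that nearly contains the least squares estimator also nearly contains its image under every regular shrinkage rule. A partition which overfits the sample in this way has a bias no greater than \eqref{oracle}, to first order. The finest partition has this property too, and is useless. The difficulty is to show that the exact minimizer of the cross-validation error stops well short of it, so that a small independent sample suffices to fit the blocks.

\subsection{Related work}

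Learning Spaces and their implicit regularization are studied in \cite{MSB,MP}. The deviation bounds of \cite{MP} depend on the dimensions of the selected and maximal models and on the gap between the two least model risks. Cross-validation with a fixed number of folds is known to overfit in linear regression \cite{Shao,PZhang}. Its oracle inequalities for a finite family $\mathbb{C}$ have a remainder of order $\log|\mathbb{C}|/N$ \cite{VDL}, which for the partition lattice exceeds the whole excess risk of least squares by a factor $\log d$. Methods for grouping coefficients \cite{ShenHuang,KFW,Wang} penalize or constrain the groups, and their recovery guarantees assume separated group values.

The benchmark \eqref{oracle} is attained by estimators designed for this purpose, based on kernels \cite{BG} or on nonparametric maximum likelihood \cite{JZ}; see \cite{PW} for regret bounds and \cite{FSWW,CDI} for recent results in linear models. Closest to our mechanism is the idea of regressing one replicate of the data on another, which goes back to Johns \cite{Johns} and Krutchkoff \cite{Krutchkoff} and was developed in \cite{CC,Aurora}. Fitting block values on an independent sample is a regression of this kind. In those works, the regression method is chosen so that its complexity is under control. Here it is the outcome of an unpenalized search over all set partitions. The near equivalence of coordinatewise and permutation equivariant oracles is classical \cite{HR,GR}, and we prove the version we need.

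Our counting argument borrows the pigeonhole construction of partial colorings from discrepancy theory \cite{Beck}. It also uses the principle that logarithmically many vectors can be balanced to polynomial accuracy, familiar from random number partitioning and integer programming \cite{KKLO,DF,BDM}.

\subsection{Main contributions}

Our main result, Theorem \ref{thmOpt}, identifies the hypothesis learned in the partition lattice with an independent sample, and shows that it is asymptotically optimal among permutation equivariant estimators. It rests on Corollary \ref{corIV}, an oracle inequality with leading constant one and a remainder of smaller order than the excess risk of least squares. The inequality holds for random design, for every fixed $k\ge2$, and for sample sizes proportional to the dimension. It makes no assumption on the target model or on the gaps between model risks. To the best of our knowledge, compound decision optimality has not been established before for an unpenalized search over all partitions. Proposition \ref{propReuse} shows that it is lost entirely when learning by reusing.

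\subsection{Paper structure}

Section \ref{SecFrame} fixes the framework. Sections \ref{SecInd} and \ref{SecReuse} treat learning with an independent sample and by reusing, and Section \ref{SecExamples} gives examples. We discuss the scope of the results in Section \ref{SecFinal} and prove them in Section \ref{SecProof}. Appendix \ref{App} collects the auxiliary facts that we use.

\section{Model selection in the partition lattice}
\label{SecFrame}

Let $X\sim N(0,I_d)$ and $Y=\langle\theta,X\rangle+\sigma\varepsilon$, with $\sigma>0$ and $\varepsilon\sim N(0,1)$ independent of $X$. We identify the linear hypotheses, without intercept, with $\mathcal{H}=\R^d$. Under the square loss, the risk of $b\in\mathcal{H}$ is
\[
L(b)=\sigma^2+\|b-\theta\|^2 .
\]
For a partition $\pi$ of $\{1,\dots,d\}$, let $\cM_\pi$ be the subspace of vectors that are constant on each block. Its dimension is the number of blocks $|\pi|$. These subspaces form the partition lattice Learning Space of \cite{MP}.

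\subsection{Model risk estimation and estimation errors}

Let $\mathcal{D}_N$ be a sample of $N=kn$ independent copies of $(X,Y)$, divided into $k$ folds of size $n$. The cross-validation error $\hat L(\cM_\pi)$ is the average, over $j=1,\dots,k$, of the mean squared error on fold $j$ of the least squares fit in $\cM_\pi$ to the other folds. Let $\hat\pi$ minimize $\hat L(\cM_\pi)$ over all partitions. Ties are broken in favor of fewer blocks and then uniformly at random.

We consider three least squares estimators:
\begin{itemize}
\item $\hat\theta$ is the fit in $\mathcal{H}$ to $\mathcal{D}_N$, that is, ordinary least squares;
\item $\treu$ is the fit in $\cM_{\hat\pi}$ to $\mathcal{D}_N$, that is, learning by reusing;
\item $\tind$ is the fit in $\cM_{\hat\pi}$ to an independent sample $\tilde{\mathcal{D}}_M$ of size $M$, taken with minimum norm if it is not unique.
\end{itemize}
Denoting by $\theta_{\hat\pi}$ the orthogonal projection of $\theta$ on $\cM_{\hat\pi}$, the estimation errors of \cite{MP} are
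\begin{align*}
\mathbf{(II)}&=\|\tind-\theta_{\hat\pi}\|^2, & \mathbf{(III)}&=\|\theta_{\hat\pi}-\theta\|^2, & \mathbf{(IV)}&=\|\tind-\theta\|^2,
\end{align*}
and $\mathbf{(IV)}=\mathbf{(II)}+\mathbf{(III)}$.

\subsection{Assumptions}

Fix $k\ge2$ and $\nu\ge1$. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] $N\ge\kappa d$, in which $\kappa$ is a sufficiently large constant depending only on $k$.
\item[(A2)] There is a $\theta^\circ\in\R^d$ with at most $\nu$ distinct coordinates such that $\|\theta-\theta^\circ\|^2\le\nu\sigma^2d/N$.
\end{itemize}
Assumption (A2) says that the coefficients are scattered around a few unknown values, on the scale of their standard error. This is the scale at which shrinkage matters. The values and the shape of the scatter are arbitrary, and the procedure uses neither $\nu$ nor $\theta^\circ$. We set
\[
\tau^2\coloneqq\frac{\sigma^2}{N-d}\qquad\text{and}\qquad\gamma_d\coloneqq\frac{\log\log d}{\log d}.
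\]
The excess risk of ordinary least squares is $\|\hat\theta-\theta\|^2=(1+o_{\Pb}(1))\,d\tau^2$, and \textit{first order} refers to this scale.

All limits are taken as $d\to\infty$, and $N$, $M$, $\sigma$ and $\theta$ may depend on $d$. An event holds \textit{with high probability} if its probability tends to one along every such sequence satisfying the assumptions. The letters $C$ and $c$ denote positive constants that depend only on $k$ and $\nu$ and may change from line to line.

\section{Learning with an independent sample}
\label{SecInd}

\subsection{Deviation bounds for the estimation errors}
\label{SecBounds}

We start with the bias of the selected model.

\begin{theorem}\label{thmIII}
With high probability,
\[
\mathbf{(III)}\le r(\theta,\tau)+C\tau^2d^{3/4}\log d .
\]
\end{theorem}

The next result says that this bias is obtained with a vanishing fraction of the parameters. It is the main technical step of the paper.

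\begin{theorem}\label{thmDim}
There is a constant $C_0=C_0(k,\nu)$ such that $|\hat\pi|\le C_0\,d\gamma_d$ with high probability.
\end{theorem}

Together, the two theorems control the error of the whole procedure.

\begin{corollary}\label{corIV}
If $M\ge2C_0\,d\gamma_d$ then, with high probability, $\mathbf{(II)}\le C\sigma^2d\gamma_d/M$ and
\[
\mathbf{(IV)}\le r(\theta,\tau)+C\,d\tau^2\left(\frac{\log d}{d^{1/4}}+\frac{N\gamma_d}{M}\right).
\]
\end{corollary}

The remainder is $o(d\tau^2)$ as soon as $M/N\gg\gamma_d$. This includes the even split $M=N$, and also splits in which almost all the data are spent on selecting the model.

\subsection{Asymptotic optimality}
\label{SecOpt}

An estimator, possibly randomized, is \textit{permutation equivariant} if relabeling the input variables relabels its coordinates in the same way, in distribution. It may depend on $\sigma$ and on the unordered list of the coordinates of $\theta$.

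\begin{theorem}\label{thmOpt}
Assume that $N/d\to\infty$, $M/N\to0$ and $M/(N\gamma_d)\to\infty$.
\begin{itemize}
\item[(a)] The learned hypothesis is the oracle rule \eqref{rule} applied to least squares:
\[
\|\tind-t^\star(\hat\theta)\|^2=o_{\Pb}(d\tau^2)\quad\text{and}\quad\mathbf{(IV)}=r(\theta,\tau)+o_{\Pb}(d\tau^2).
\]
\item[(b)] Every permutation equivariant estimator $\hat b$ computed from the pooled sample $\mathcal{D}_N\cup\tilde{\mathcal{D}}_M$ satisfies
\[
\|\hat b-\theta\|^2\ge r(\theta,\tau)-o_{\Pb}(d\tau^2).
\]
\end{itemize}
\end{theorem}

Part (b) applies to least squares, ridge regression, LASSO and best subset selection, tuned by cross-validation or by the value that minimizes their true expected risk. Thus, at every target satisfying (A2), learning via model selection is to first order at least as good as each of them.

\section{Learning by reusing}
\label{SecReuse}

The selected model and its bias are the same in both ways of learning. Nevertheless, reusing the sample restores all the noise that the partition has absorbed.

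\begin{proposition}\label{propReuse}
With high probability, $\|\treu-\hat\theta\|^2\le C\tau^2\sqrt d$. In particular, $\|\treu-\theta\|^2=(1+o_{\Pb}(1))\,d\tau^2$.
\end{proposition}

This holds even if all the coefficients are equal, in which case $r(\theta,\tau)=0$.

\section{Increasing generalization without domain knowledge}
\label{SecExamples}

\begin{example}[Distinct coefficients]\label{exDistinct}
Let $\theta_i=\theta_0+\tau i/d$ for some $\theta_0\in\R$. The only partition model containing $\theta$ is $\mathcal{H}$. The coefficients have empirical mean $\bar\theta$ and variance $v\le\tau^2/12$, so the rule $t(x)=\bar\theta+v(x-\bar\theta)/(v+\tau^2)$ gives
\[
r(\theta,\tau)\le\frac{d\tau^2v}{v+\tau^2}\le\frac{d\tau^2}{13}.
\]
By Corollary \ref{corIV}, if $\gamma_d\ll M/N\ll1$, then the excess risk of $\tind$ is asymptotically at most $1/13$ of that of least squares on the pooled sample.
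\end{example}

\begin{example}[Variable selection]
The variable selection Learning Space has no such property. Suppose that $\theta_i^2\ge\sigma^2/N$ for all $i$, as in Example \ref{exDistinct} with $\theta_0\ge\tau$, and that $M\le N$. However a set of $K\le M-2$ variables is selected from $\mathcal{D}_N$, fitting it on $\tilde{\mathcal{D}}_M$ has expected excess risk at least $(d-K)\sigma^2/N+K\sigma^2/M\ge\sigma^2d/N$, by fact (F2) of Appendix \ref{App}.
\end{example}

The fourth regression scenario simulated in \cite{MP} also has equally spaced coefficients, and there least squares performs best. This does not contradict Example \ref{exDistinct}, since those coefficients are many standard errors apart and (A2) fails.

\section{Final Remarks}
\label{SecFinal}

We have shown that a Learning Space can increase generalization even when its target model is the whole hypothesis space. Since its models are closed under coordinatewise functions, the partition lattice turns an overfitted selection into a useful one: the first sample determines which coefficients look alike, and the second estimates the average of the true coefficients in each group. For this lattice, the choice between an independent sample and reusing is therefore a choice between the oracle rule and no shrinkage.

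The results have limits. They assume Gaussian design and noise, and they hold in probability. Optimality is additive, up to $o(d\tau^2)$, and the dedicated estimators of \cite{JZ} approach the oracle at a much faster rate than our bound gives. When $N/d$ stays bounded, we prove the oracle inequality but not optimality. Finally, we study the exact minimizer with $N\ge\kappa d$, whereas the simulations in \cite{MP} use a time-limited search with $N$ at most about $2d$. Whether that search has the same property remains open.

\section{Proof of results}
\label{SecProof}

Throughout, $d$ is large, $\ell\coloneqq\log d$ and $q\coloneqq k-1$. Constants $C_k$ and $c_k$ depend only on $k$. The norm of a matrix is the Frobenius norm unless marked $\mathrm{op}$, and $|\cdot|$ is the Euclidean norm in $\R^k$ or $\R^{2k}$. Facts (F1)--(F3) are stated in Appendix \ref{App}.

\subsection{The cross-validation error}

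Let $Z_l\in\R^{n\times d}$ be the design matrix of fold $l$ divided by $\sqrt n$, and let $y_l$ be its responses divided by $\sigma$. With $\mu=\sqrt n\,\theta/\sigma$ and $\mu^\circ=\sqrt n\,\theta^\circ/\sigma$, we have
\[
y_l=Z_l\mu+\varepsilon_l,\qquad\varepsilon_l\sim N(0,I_n),\qquad\|\mu-\mu^\circ\|^2\le\nu d .
\]
Let $Z$ and $y$ be the stacked data, and set $A_l=Z_l^\top Z_l$, $A=\sum_lA_l$ and $A_{-j}=A-A_j$. Denote by $\hat\mu=A^{-1}Z^\top y$ the rescaled least squares estimator.

Let $\eta=10\sqrt{d/n}$. By the choice of $\kappa$, we may assume that $\eta$ is smaller than any given constant $c_k$. Let $\cG$ be the event that, for every $l$, the Gram matrix of $[Z_l,\varepsilon_l/\sqrt n]$ is within $\eta$ of the identity in operator norm. By (F1), $\cG$ holds with high probability. On $\cG$, for all $b\in\R^d$ and $s\in\R$,
\begin{equation}\label{good}
\begin{gathered}
\|A_l-I\|_{\mathrm{op}}\le\eta,\qquad\|Z_l^\top\varepsilon_l\|\le10\sqrt d,\qquad\|\hat\mu-\mu\|\le20\sqrt d,\\
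\|Z_lb+s\varepsilon_l\|^2\ge\tfrac12(\|b\|^2+ns^2).
\end{gathered}
\end{equation}

Given a partition $\pi$, let $\Pi$ be the orthogonal projection on $\cM_\pi$. Let $\beta$ be the least squares fit in $\cM_\pi$ to all folds, $\beta_j$ the fit without fold $j$, and $\delta_j=\beta_j-\beta$. The partition $\hat\pi$ minimizes
\[
\CV(\pi)\coloneqq\sum_{j=1}^k\|y_j-Z_j\beta_j\|^2 .
\]
The normal equations of $\beta$ and $\beta_j$ give
\begin{equation}\label{normal}
\Pi A_{-j}\delta_j=\Pi Z_j^\top(Z_j\beta-y_j),\qquad\Pi A\delta_j=\Pi Z_j^\top(Z_j\beta_j-y_j).
\end{equation}

\begin{lemma}\label{lemBins}
If $x^\circ\in\R^d$ has at most $\nu$ distinct coordinates and $\|x-x^\circ\|^2\le Cd$, then the coordinates of $x$ occupy $O(\sqrt d)$ intervals of the grid of mesh $d^{-1/4}$.
\end{lemma}
\begin{proof}
At most $C\sqrt d$ coordinates have $|x_i-x_i^\circ|>d^{1/4}$. The others lie in at most $\nu(2\sqrt d+2)$ intervals.
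\end{proof}

\begin{lemma}\label{lemClose}
With high probability, every minimizer $\pi$ of $\CV$ satisfies
\begin{equation}\label{close}
\|\beta-\hat\mu\|^2+\sum_{j}\|\delta_j\|^2\le C\sqrt d .
\end{equation}
\end{lemma}
\begin{proof}
Let $\RSS$ and $\RSS_{-j}$ be the residual sums of squares over all folds and over all folds but $j$. For any partition,
\[
\RSS(\beta_j)=\RSS(\beta)+\delta_j^\top A\delta_j,\qquad\RSS_{-j}(\beta_j)=\RSS_{-j}(\beta)-\delta_j^\top A_{-j}\delta_j .
\]
Subtracting and summing over $j$, we obtain
\begin{equation}\label{identity}
\CV(\pi)=\RSS(\hat\mu)+(\beta-\hat\mu)^\top A(\beta-\hat\mu)+\sum_j\delta_j^\top(A+A_{-j})\delta_j .
\end{equation}
By \eqref{good}, it is enough to find one partition that satisfies \eqref{close}.

Group the coordinates of $\hat\mu$ by the grid of Lemma \ref{lemBins}. On $\cG$, this partition has at most $C\sqrt d$ blocks and $\|\Pi\hat\mu-\hat\mu\|^2\le\sqrt d$. As $\beta$ is the projection of $\hat\mu$ in the inner product defined by $A$, also $\|\beta-\hat\mu\|^2\le C\sqrt d$. Let $\hat\varepsilon=y-Z\hat\mu$. By \eqref{normal},
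\[
\|\delta_j\|\le C\|\Pi Z_j^\top\hat\varepsilon_j\|+C\|\beta-\hat\mu\| .
\]
Given $Z$, the residual $\hat\varepsilon$ is independent of $\hat\mu$ and is centered Gaussian with covariance at most $I$. So, given $(Z,\hat\mu)$, the vector $\Pi Z_j^\top\hat\varepsilon_j$ is centered Gaussian with covariance at most $\Pi A_j\Pi$. With high probability, this matrix has rank at most $C\sqrt d$ and operator norm at most $2$. Hence $\|\Pi Z_j^\top\hat\varepsilon_j\|^2\le C\sqrt d$ with high probability.
\end{proof}

\subsection{Results of Section \ref{SecBounds}}

\begin{proof}[\textbf{Proof of Theorem \ref{thmIII}}]
Choose units in which $\tau=1$. By (F2), we may write $\hat\theta=\theta+\lambda g$, with $g\sim N(0,I_d)$ and $\lambda^2=(N-d)/\chi^2_{N-d+1}$. With high probability, $|\lambda-1|\le d^{-1/4}$, $\|g\|\le2\sqrt d$ and $\max_i|g_i|\le2\sqrt\ell$. Since $\sigma^2/n\le k\tau^2$, Lemma \ref{lemClose} then gives
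\begin{equation}\label{near}
\|\treu-\hat\theta\|+\|\treu-(\theta+g)\|\le Cd^{1/4}.
\end{equation}
Let $t$ be the $C\ell$-Lipschitz function of Lemma \ref{lemOracle}(b). On the event above, $t$ agrees with $t^\star$ at all coordinates of $\hat\theta$ and $\theta+g$.

The variable $\|t^\star(\theta+g)-\theta\|^2$ is a sum of independent terms. By Lemma \ref{lemOracle}(a), its mean is $r(\theta,1)\le d$ and its variance is at most $Cd$. From Chebyshev's inequality and \eqref{near} it follows that, with high probability,
\begin{equation}\label{witness}
\|t(\treu)-\theta\|^2\le r(\theta,1)+Cd^{3/4}\ell .
\end{equation}
The result follows because $t(\treu)\in\cM_{\hat\pi}$.
\end{proof}

The proof of Theorem \ref{thmDim} is a union bound over partitions. Fix a deterministic $\pi$, and let $\cE_\pi$ be the event that $\cG$ holds, $\pi$ minimizes $\CV$, and \eqref{close} holds. We will show that optimality confines a certain Gaussian gradient to a set whose probability nearly cancels the number of partitions. A further factor, which is small when $\pi$ has many blocks, then concludes the proof.

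\subsubsection{A saddle point representation}

Under random design, $\CV$ is not a sum over blocks. To compare partitions, we introduce Lagrange multipliers for the normal equations. For a $d\times2k$ matrix $z$ with columns $(b_1,\dots,b_k,a_1,\dots,a_k)$, let
\[
F(z)=\sum_j\|y_j-Z_jb_j\|^2+2\sum_j\sum_{l\ne j}\langle Z_la_j,\,y_l-Z_lb_j\rangle .
\]
Define $\alpha_j\in\cM_\pi$ by $\Pi A_{-j}\alpha_j=\Pi A\delta_j$, and set
\[
z^\pi=(\beta_1,\dots,\beta_k,\alpha_1,\dots,\alpha_k),\qquad\xi=\tfrac12\nabla F(z^\pi).
\]
The normal equations of $\beta_j$ and the second identity in \eqref{normal} yield
\begin{equation}\label{critical}
F(z^\pi)=\CV(\pi),\qquad\Pi\xi=0 .
\end{equation}

For $\zeta=(b,a)$ and $\zeta'=(b',a')$ in $\R^k\times\R^k$, define the bilinear forms
\[
G_l(\zeta,\zeta')=b_lb_l'-\sum_{j\ne l}(a_jb_j'+b_ja_j'),\qquad G=\sum_lG_l .
\]
Then $G(\zeta,\zeta)=\sum_j(b_j^2-2qa_jb_j)$ has signature $(k,k)$. When the first argument is a $d\times2k$ matrix, the forms are applied to each row and return a vector of $\R^d$. On $\cG$, for any matrix $\Delta$ with rows $\Delta_i$,
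\begin{equation}\label{taylor}
\Big|F(z^\pi+\Delta)-\CV(\pi)-2\langle\xi,\Delta\rangle-\sum_{i=1}^dG(\Delta_i,\Delta_i)\Big|\le k\eta\|\Delta\|^2 .
\end{equation}

Let $\iota=(\mathbf{1},0)\in\R^k\times\R^k$ and $\phi_l(\zeta)=G_l(\iota,\zeta)=b_l-\sum_{j\ne l}a_j$. We have $z^\pi=\beta\iota^\top+D$, in which $D=(\delta_1,\dots,\delta_k,\alpha_1,\dots,\alpha_k)$. Differentiating $F$ gives $\xi=Z^\top R$, for the $N\times2k$ matrix $R$ whose rows in fold $l$ are defined by
\begin{equation}\label{Rdef}
\begin{aligned}
R_l\zeta&=Z_lG_l(z^\pi,\zeta)-\phi_l(\zeta)y_l\\
&=Z_l\big[G_l(D,\zeta)+\phi_l(\zeta)(\beta-\mu)\big]-\phi_l(\zeta)\varepsilon_l .
\end{aligned}
\end{equation}
By \eqref{good} and \eqref{close}, on $\cE_\pi$,
\begin{equation}\label{apriori}
\|D\|\le Cd^{1/4},\qquad\|\beta-\mu\|+\|\beta-\mu^\circ\|+\|\xi\|\le C\sqrt d .
\end{equation}

Consider the quadratic form
\[
\cV(\zeta)=\sum_l\Big(\phi_l(\zeta)^2+\frac1n\|G_l(D,\zeta)\|^2\Big).
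\]
The next lemma shows that it bounds the randomness of $\xi$ from below, and the spread of the rows of $z^\pi$ from above.

\begin{lemma}\label{lemBasis}
On $\cE_\pi$ there is a basis $e_1,\dots,e_k,f_1,\dots,f_k$ of $\R^{2k}$ such that, with $P=\mathrm{span}(e_j)$ and $Q=\mathrm{span}(f_j)$:
\begin{itemize}
\item[(B1)] the basis is $G$-orthogonal, $G(e_j,e_j)=1$, $G(f_j,f_j)=-1$, $e_1=\iota/\sqrt k$, and all its vectors have norm at most $C_k$;
\item[(B2)] $\|R(\zeta+\zeta')\|^2\ge cn\,\cV(\zeta)$ for all $\zeta\in P$ and $\zeta'\in Q$;
\item[(B3)] $\|G(z^\pi-\mu^\circ\iota^\top,\zeta)\|^2\le Cd\,\cV(\zeta)$ for all $\zeta\in P$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cS=\{\zeta:\phi_l(\zeta)=0\text{ for all }l\}$, which has dimension $k$. For $(b,a)\in\cS$, put $s=\sum_ja_j$. Then $a_l+b_l=s$, and the entries of $b$ have mean $qs/k$. Denoting by $\tilde b$ the vector $b$ minus its mean,
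\begin{equation}\label{signature}
G(\zeta,\zeta)=(2k-1)|\tilde b|^2-\frac{q^2}{k}s^2,\qquad\zeta\in\cS .
\end{equation}
Thus $G$ has signature $(q,1)$ on $\cS$ and $(1,q)$ on its $G$-orthogonal complement $\cS^\perp$. The latter contains $\iota$, and $G(\iota,\iota)=k$. We complete $e_1=\iota/\sqrt k$ to a fixed basis $e_1,f_2,\dots,f_k$ of $\cS^\perp$ as in (B1).

To choose the remaining vectors, we claim that
\begin{equation}\label{cone}
c_k|\zeta|^2\|D\|^2\le n\cV(\zeta)\le C_k|\zeta|^2\|D\|^2\quad\text{if }\zeta\in\cS\text{ and }G(\zeta,\zeta)\le0 .
\end{equation}
The upper bound is clear. For the lower bound, we may assume $s\ge0$. By \eqref{signature}, $|\tilde b|\le qs/k$, so $b_l\ge0$ for all $l$ and $|\zeta|\le C_ks$. Moreover,
\[
G_l(D,\zeta)=s\delta_l+b_l\alpha_l-W,\qquad W=\sum_j(a_j\delta_j+b_j\alpha_j).
\]
Summing the first identity in \eqref{normal} gives $\sum_j\Pi A_{-j}\delta_j=0$, hence $\|\sum_j\delta_j\|\le C_k\eta\|D\|$. The definition of $\alpha_j$ gives $\|q\alpha_j-k\delta_j\|\le C_k\eta\|D\|$. Therefore, for $\eta$ small,
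\[
\sum_l\langle G_l(D,\zeta),\delta_l\rangle\ge s\sum_l\|\delta_l\|^2-C_k\eta s\|D\|^2\ge c_ks\|D\|^2,
\]
and \eqref{cone} follows from the Cauchy--Schwarz inequality.

Let $f_1$ minimize $\cV$ on the hyperboloid $\{\zeta\in\cS:G(\zeta,\zeta)=-1\}$. By \eqref{cone} and comparison with a fixed point of the hyperboloid, there is a minimizer with $|f_1|\le C_k$; if $D=0$, take that fixed point. The form $G$ is positive definite on the $G$-orthogonal complement of $f_1$ in $\cS$, uniformly over $|f_1|\le C_k$ by compactness. Taking a $G$-orthonormal basis $e_2,\dots,e_k$ of this complement proves (B1). The Lagrange condition at $f_1$ says that $f_1$ is also $\cV$-orthogonal to $e_2,\dots,e_k$.

Write any $\zeta\in\R^{2k}$ as $\zeta_{\cS}+\zeta_\perp$ along $\cS\oplus\cS^\perp$. We have $\cV(\zeta)\ge\sum_l\phi_l(\zeta)^2\ge c|\zeta_\perp|^2$, and $\cV(\zeta_\perp)\le C|\zeta_\perp|^2$ by \eqref{apriori}. By the triangle inequality for $\sqrt{\cV}$, the form $\cV(\zeta)$ is within constant factors of $\cV(\zeta_{\cS})+|\zeta_\perp|^2$. For $\zeta\in P$ and $\zeta'\in Q$, we have $\cV(\zeta_{\cS}+\zeta'_{\cS})\ge\cV(\zeta_{\cS})$ by $\cV$-orthogonality, and $|\zeta_\perp+\zeta'_\perp|\ge c|\zeta_\perp|$ since the basis of $\cS^\perp$ is fixed. Hence $\cV(\zeta+\zeta')\ge c\cV(\zeta)$. On the other hand, \eqref{Rdef}, the last inequality in \eqref{good} and $\|\beta-\mu\|^2\le Cn$ imply $\|R\zeta\|^2\ge cn\cV(\zeta)$ for all $\zeta\in\R^{2k}$. This proves (B2).

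Finally, since $\Pi\xi\zeta=0$ and $G_l(D,\zeta)\in\cM_\pi$, it follows from \eqref{Rdef} that
\[
G(D,\zeta)=-\Pi\sum_l\Big\{(A_l-I)G_l(D,\zeta)+\phi_l(\zeta)\big[A_l(\beta-\mu)-Z_l^\top\varepsilon_l\big]\Big\}.
\]
As $\eta^2=100d/n$, we get $\|G(D,\zeta)\|^2\le Cd\,\cV(\zeta)$. The vector in (B3) equals $G(D,\zeta)+(\beta-\mu^\circ)\sum_l\phi_l(\zeta)$, so (B3) follows from \eqref{apriori}.
\end{proof}

\subsubsection{An exchange inequality}

Given any basis satisfying (B1)--(B3), let $(u_i,v_i)\in\R^k\times\R^k$ be the coordinates of row $i$ of $z^\pi$ in this basis. Denoting by $\xi_i$ row $i$ of $\xi$, let
\[
p_i=(\langle\xi_i,e_j\rangle)_{j\le k},\qquad w_i=(\langle\xi_i,f_j\rangle)_{j\le k}.
\]
For a set $T$ of indices, write $p(T)=\sum_{i\in T}p_i$, and likewise $w(T)$. The vectors $u_i$ and $v_i$ are constant on each block $B$ of $\pi$, and $p(B)=w(B)=0$ by \eqref{critical}.

\begin{lemma}\label{lemExchange}
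The following holds on $\cE_\pi$. Let $\rho\ge1/d$, and let $U$ be a union of blocks of $\pi$ such that $|u_i-u_{i'}|\le\rho$ for all $i,i'\in U$. Then, for every $T\subset U$,
\begin{equation}\label{exchange}
|w(T)|\le d^{-3}\implies|p(T)|\le4|U|\rho .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $p(T)\ne0$, so that $T\ne\emptyset$ and $T\ne U$. Regard $F$ as a function of the coordinates $(u,v)$. By \eqref{taylor}, (B1) and the smallness of $\eta$, its quadratic part is within $\frac12(\|\Delta u\|^2+\|\Delta v\|^2)$ of $\|\Delta u\|^2-\|\Delta v\|^2$. In particular, $F$ is convex in $u$.

Let $\pi'$ be obtained from $\pi$ by replacing the blocks in $U$ with $T$ and $U\setminus T$, and let $(u^*,v^*)$ be the coordinates of $z^{\pi'}$. By convexity and \eqref{critical} applied to $\pi'$, we have $\CV(\pi')\le F(u',v^*)$ for every $u'$ that is constant on the blocks of $\pi'$. Fix $i_0\in U$, and take $u'_i=u_i$ outside $U$, $u'_i=u_{i_0}$ on $U\setminus T$, and $u'_i=u_{i_0}-\rho\,p(T)/|p(T)|$ on $T$. Since $p$ and $w$ sum to zero on the blocks of $\pi$,
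\[
\langle p,u'-u\rangle=-\rho|p(T)|,\quad\|u'-u\|^2\le4|U|\rho^2,\quad|\langle w,v^*-v\rangle|\le2d^{-3}\|v^*\| .
\]
Also, $\|v\|\le C\|D\|\le Cd^{1/4}$, because $G(\iota,f_j)=0$ for all $j$. With $x=\|v^*-v\|$, the optimality of $\pi$ gives
\[
0\le\CV(\pi')-\CV(\pi)\le-2\rho|p(T)|+6|U|\rho^2+4d^{-3}(\|v\|+x)-\frac{x^2}{2}.
\]
The last two terms add up to at most $4d^{-3}\|v\|+8d^{-6}\le\rho^2$, and \eqref{exchange} follows.
\end{proof}

\subsubsection{The probability that a partition is selected}

For $m\in\{1,2,4,\dots\}$, say that a block $B$ has class $m$ if $m\le|B|<2m$. There are at most $2\ell$ classes. Let $K_m$ be the number of blocks of class $m$ in $\pi$ and $d_m$ their total size. Define, with the product over nonempty classes,
\[
\omega(\pi)=\prod_mK_m^{-(d_m-K_m)} .
\]
There are at most $(2\ell)^d$ ways to assign a class to each index, and at most $K^{d_m}/K!$ partitions of $d_m$ indices into $K$ blocks. Since $\sum_{K=1}^{d_m}K^K/K!\le e^{2d_m}$,
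\begin{equation}\label{kraft}
\sum_\pi\omega(\pi)\le(2e^2\ell)^d .
\end{equation}

\begin{lemma}\label{lemCount}
Almost surely, $\Pb(\cE_\pi\mid Z\Pi,y)\le\ell^{Cd}\,\omega(\pi)$.
\end{lemma}
\begin{proof}
\textit{Step 1: the remaining randomness.} The objects $z^\pi$, $D$, $R$ and $\cV$ are functions of $(Z\Pi,y)$, on which we condition. By Lemma \ref{lemBasis}, the conditional probability is zero unless some basis satisfies (B1)--(B3), so we fix such a basis. Let $\Gamma$ be the matrix of $\cV$ on $P$ in the basis $(e_j)$. As $\phi_l(\iota)=1$, we have $\Gamma_{11}\ge1$. With $u_i^\circ=(\sqrt k\mu_i^\circ,0,\dots,0)$, condition (B3) reads
\begin{equation}\label{spread}
\sum_{i=1}^d(u_i-u_i^\circ)(u_i-u_i^\circ)^\top\preceq Cd\,\Gamma .
\end{equation}

Let $\mu_\perp=(I-\Pi)\mu$. By \eqref{apriori}, $\cE_\pi$ is empty unless $\|\mu_\perp\|^2\le Cd$, which we assume. Conditionally, the rows of $Z$ are independent Gaussian vectors with covariance
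\[
\frac1n\Big(I-\Pi-\frac{\mu_\perp\mu_\perp^\top}{n+\|\mu_\perp\|^2}\Big)\succeq\frac cn(I-\Pi).
\]
Since $\xi=Z^\top R$, condition (B2) shows that $(p,w)$ is Gaussian with covariance at least $c(I-\Pi)\otimes(\Gamma\oplus0)$. So we may represent
\[
p=p^0+(I-\Pi)g,
\]
in which the rows $g_i$ of $g$ are independent $N(0,c\Gamma)$ vectors, independent of $(p^0,w)$. We condition on $(p^0,w)$ as well, and may assume $\|w\|\le C\sqrt d$ by \eqref{apriori}. The restrictions of $p$ to distinct blocks are now independent. It suffices to bound the probability that the conclusion of Lemma \ref{lemExchange} holds.

\smallskip
\textit{Step 2: cells.} Let $\cN(\rho)=\det(I+\Gamma/\rho^2)^{1/2}$. This function decreases continuously from $\infty$ to $1$, and $\cN(\rho)\ge1/\rho$. Consider a class with $K_m>\ell^{k+2}$, and choose $\rho=\rho_m$ such that
\[
\cN(\rho)=K_m/\ell^{k+2}.
\]
Then $\rho\ge1/d$. By \eqref{spread} and Markov's inequality, all but $Cd/\ell^2$ indices satisfy
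\[
(u_i-u_i^\circ)^\top(\Gamma+\rho^2I)^{-1}(u_i-u_i^\circ)\le\ell^2 .
\]
These inequalities define at most $\nu$ ellipsoids. Using a grid along their axes, we divide their union into at most $C\ell^k\cN(\rho)=CK_m/\ell^2$ cells of diameter at most $\rho$. Each block of class $m$ is assigned to the cell containing its value of $u$, and is called \textit{outlying} if there is none.

\smallskip
\textit{Step 3: anchors.} In each cell, choose a maximal family $T_1\subset B_1,\dots,T_J\subset B_J$ of subsets of distinct blocks of the cell such that
\[
\Big|\sum_js_jw(T_j)\Big|>d^{-3}\quad\text{for all nonzero }s\in\{-1,0,1\}^J .
\]
The $2^J$ subset sums of the $w(T_j)$ are $d^{-3}$-separated points of $\R^k$ with norm at most $Cd$, so $J\le C\ell$. We call the $B_j$ \textit{anchors}, and the other blocks of the cell \textit{ordinary}. None of these choices depends on $g$. The anchors of class $m$ have total size at most $CmK_m/\ell\le Cd_m/\ell$. Summing over the classes, anchors and outlying blocks have total size at most $Cd/\ell$.

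Let $B$ be an ordinary block and $T\subset B$. By maximality, there is an $s(T)\in\{-1,0,1\}^J$, chosen without reference to $g$, such that $|w(T)+\sum_js_j(T)w(T_j)|\le d^{-3}$. Apply \eqref{exchange}, with $U=B\cup B_1\cup\dots\cup B_J$, to the set
\[
T\cup\bigcup_{j:\,s_j(T)=1}T_j\cup\bigcup_{j:\,s_j(T)=-1}(B_j\setminus T_j).
\]
As $p$ and $w$ sum to zero on each $B_j$, we obtain
\begin{equation}\label{pinned}
\Big|p(T)+\sum_js_j(T)p(T_j)\Big|\le C\ell m\rho\quad\text{for all }T\subset B .
\end{equation}

\smallskip
\textit{Step 4: the cost of an ordinary block.} Condition further on $g$ in all anchors. The events \eqref{pinned} are then independent over the ordinary blocks. If $(p_i)_{i\in B}$ and $(p_i^*)_{i\in B}$ both satisfy \eqref{pinned}, then $|p(T)-p^*(T)|\le C\ell m\rho$ for all $T\subset B$. Choosing $T$ according to the sign of each of the $k$ coordinates of $p_i-p_i^*$, we get
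\begin{equation}\label{ball}
\sum_{i\in B}|p_i-p_i^*|\le|B|\rho',\qquad\rho'=C\ell\rho .
\end{equation}
So \eqref{pinned} is either impossible or implies \eqref{ball} for a fixed $p^*$.

Enumerate $B$. For $i<|B|$, the $i$-th vector $p_i$, given the previous ones, is Gaussian with covariance $c\{1-(|B|-i+1)^{-1}\}\Gamma\succeq c\Gamma/2$. A Gaussian vector $V$ with such a covariance, and any mean, satisfies $\E e^{-|V|^2/2x^2}\le C/\cN(x)$ for all $x>0$. Hence $\Pb(|V|\le j\rho')\le Cj^k/\cN(\rho')$ for all integers $j\ge1$, and so $\E e^{-|V|/\rho'}\le C/\cN(\rho')$. By Markov's inequality and $\cN(\rho')\ge\cN(\rho)/(C\ell)^k$, the probability of \eqref{ball} is at most
\[
e^{|B|}\big(C/\cN(\rho')\big)^{|B|-1}\le\ell^{C|B|}K_m^{-(|B|-1)} .
\]

We multiply these bounds over the ordinary blocks. Note that $\omega(\pi)$ is the product of $K_m^{-(|B|-1)}$ over all blocks. Omitting the anchors and outlying blocks increases this product by a factor of at most $d^{Cd/\ell}=e^{Cd}$. Omitting the classes with $K_m\le\ell^{k+2}$ increases it by a factor of at most $\ell^{(k+2)d}$. This proves the lemma.
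\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmDim}}]
Let $\pi$ have $K\ge d/\ell$ blocks. The event $\cE_\pi$ is contained in
\[
\mathcal{A}_\pi=\Big\{\|\beta_1-\beta_2\|\le Cd^{1/4}\text{ and }\tfrac12\Pi\preceq\Pi A_l\Pi\preceq2\Pi\text{ for all }l\Big\},
\]
which is determined by $(Z\Pi,y)$. Condition on a $Z$ that satisfies these matrix inequalities and on $(\varepsilon_l)_{l\ne2}$. Then $\beta_2$ is fixed, while $\beta_1$ is Gaussian in $\cM_\pi$ with covariance
\[
(\Pi A_{-1}\Pi)^{-1}(\Pi A_2\Pi)(\Pi A_{-1}\Pi)^{-1}\succeq c\Pi,
\]
the inverses being taken in $\cM_\pi$. Its density is at most $C^K$, and a ball of radius $x$ in $\R^K$ has volume at most $(Cx/\sqrt K)^K$. Therefore,
\[
\Pb(\mathcal{A}_\pi)\le\big(Cd^{1/4}/\sqrt K\big)^K\le d^{-K/5}.
\]
By Lemma \ref{lemCount}, $\Pb(\cE_\pi)\le\ell^{Cd}\omega(\pi)\,d^{-K/5}$. It follows from \eqref{kraft} that
\[
\sum_{\pi:\,|\pi|>C_0d\gamma_d}\Pb(\cE_\pi)\le\ell^{Cd}\,d^{-C_0d\gamma_d/5}=\ell^{(C-C_0/5)d},
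\]
which tends to zero if $C_0$ is large. This concludes the proof, since $\cE_{\hat\pi}$ holds with high probability by Lemma \ref{lemClose}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{corIV}}]
Given $\hat\pi$, the regression of $Y$ on the projection of $X$ on $\cM_{\hat\pi}$ is a Gaussian linear model of dimension $K=|\hat\pi|$, with coefficient $\theta_{\hat\pi}$ and noise variance $\sigma^2+\mathbf{(III)}$. With high probability, $K\le C_0d\gamma_d\le M/2$ and $\mathbf{(III)}\le2d\tau^2\le2\sigma^2$. By (F2), $\mathbf{(II)}$ is then distributed as $(\sigma^2+\mathbf{(III)})\chi^2_K/\chi^2_{M-K+1}$, which is at most $C\sigma^2d\gamma_d/M$ with high probability. We add Theorem \ref{thmIII} and use $\sigma^2\le N\tau^2$.
\end{proof}

\subsection{Results of Section \ref{SecOpt}}

\begin{proof}[\textbf{Proof of Theorem \ref{thmOpt}(b)}]
We first reduce to normal means. Let $\mathbf{X}$ be the pooled design matrix and $\tau_0=\sigma/(\sqrt{N+M}+2\sqrt d)$, so that $\tau_0/\tau\to1$. By (F1), the permutation invariant event $\{\tau_0\|\mathbf{X}\|_{\mathrm{op}}\le\sigma\}$ has high probability. On it, the responses can be generated from $x=\theta+\tau_0g$, as $\mathbf{X}x$ plus independent Gaussian noise of covariance $\sigma^2I-\tau_0^2\mathbf{X}\mathbf{X}^\top$. Setting $\hat b=0$ outside this event, we may regard $\hat b$ as a randomized function of $x$ whose loss has the same law under every permutation of $\theta$. Choose units in which $\tau_0=1$, and write $r=r(\theta,1)$. By Lemma \ref{lemOracle}(c), it suffices to show that, for each fixed $\epsilon\in(0,1)$,
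\[
p_d\coloneqq\Pb_\theta\big(\|\hat b-\theta\|^2\le r-3\epsilon d\big)\to0 .
\]

Let $\theta'$ have independent coordinates drawn from the empirical distribution of $\theta$, and apply $\hat b$ to $x'=\theta'+g$. With $t^\star$ the oracle rule at unit noise level, put $\varrho=\theta'-t^\star(x')$ and $\Delta=\hat b-t^\star(x')$. Then
\[
\|\hat b-\theta'\|^2=\|\varrho\|^2-\sum_i(2\Delta_i\varrho_i-\Delta_i^2).
\]
Given $(x',\hat b)$, the $\varrho_i$ are independent and centered, and the law of $\varrho_i$ depends only on $x_i'$. For $0<\lambda\le1/100$, let $s_i=\lambda\Delta_i^2$ and $m_i=\E[\varrho_i^2e^{2\lambda\varrho_i^2}\mid x_i']$. Taylor's formula in $\varrho_i$ and the inequality $2|\Delta_i\varrho_i|\le\Delta_i^2/2+2\varrho_i^2$ give
\[
\E\big[e^{\lambda(2\Delta_i\varrho_i-\Delta_i^2)}\mid x',\hat b\big]\le e^{-s_i}+2\lambda m_is_ie^{-s_i/2}\le1+\lambda^2m_i^2 .
\]
In the last step we used $se^{-s/2}\le1-e^{-s}\le1$ and $2\lambda m_i-1\le\lambda^2m_i^2$. The $m_i$ are independent, with $\E m_i^2\le C$ by Lemma \ref{lemOracle}(a). So the sum above exceeds $\epsilon d$ with probability at most $e^{-\lambda\epsilon d+C\lambda^2d}$. Taking $\lambda=c\epsilon$, and applying Bernstein's inequality to $\|\varrho\|^2$, which has mean $r$, we get
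\begin{equation}\label{bayes}
\Pb\big(\|\hat b-\theta'\|^2\le r-2\epsilon d\big)\le2e^{-c\epsilon^2d}.
\end{equation}

We now return to the fixed vector $\theta$. By Lemma \ref{lemBins} and (F3), with probability at least $(d+1)^{-C\sqrt d}$, the vectors $\theta'$ and $\theta$ have the same number of coordinates in each interval of the grid of mesh $d^{-1/4}$. For such a $\theta'$, some permutation $\theta''$ of $\theta$ satisfies $\|\theta'-\theta''\|^2\le\sqrt d$. The event $\{\|\hat b-\theta''\|^2\le r-3\epsilon d\}$ has probability $p_d$ under $\theta''$. The likelihood ratio has second moment $e^{\|\theta'-\theta''\|^2}$, so by the Cauchy--Schwarz inequality this event has probability at least $p_d^2e^{-\sqrt d}$ under $\theta'$. As $r\le d$, it implies $\|\hat b-\theta'\|^2\le r-2\epsilon d$ for large $d$. By \eqref{bayes},
\[
p_d^2\le2(d+1)^{C\sqrt d}\,e^{\sqrt d-c\epsilon^2d}\to0 .\qedhere
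\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmOpt}(a)}]
Take $\tau=1$. The estimator $\tind$ is permutation equivariant, so part (b) and Corollary \ref{corIV} give $\mathbf{(IV)}=r(\theta,1)+o_{\Pb}(d)$. Since $\mathbf{(II)}=o_{\Pb}(d)$, the same expansion holds for $\mathbf{(III)}$. With $t$ as in the proof of Theorem \ref{thmIII}, the Pythagorean theorem and \eqref{witness} yield
\[
\|t(\treu)-\theta_{\hat\pi}\|^2=\|t(\treu)-\theta\|^2-\mathbf{(III)}=o_{\Pb}(d).
\]
Furthermore, $\|t(\treu)-t^\star(\hat\theta)\|\le C\ell d^{1/4}$ with high probability by \eqref{near}. The result follows from the triangle inequality.
\end{proof}

\subsection{Results of Section \ref{SecReuse}}

\begin{proof}[\textbf{Proof of Proposition \ref{propReuse}}]
The first claim is Lemma \ref{lemClose}, since $\treu-\hat\theta=\sigma(\beta-\hat\mu)/\sqrt n$ and $\sigma^2/n\le k\tau^2$. The second follows from the first and (F2).
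\end{proof}

\appendix
\section{Gaussian regression and compound decision theory}
\label{App}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $n\ge K$, then all singular values of an $n\times K$ matrix of independent $N(0,1)$ entries are within $\sqrt K+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ \cite[Theorem~II.13]{DS}. We apply this with $x=\sqrt d$.
\item[(F2)] In a linear model with design $N(0,I_K)$, independent $N(0,\sigma^2)$ noise and $n>K$ observations, the error of least squares is distributed as $\sigma g/\chi$, with $g\sim N(0,I_K)$ and $\chi^2\sim\chi^2_{n-K+1}$ independent. This follows from rotation invariance and \cite[Theorem~3.2.12]{Muirhead}.
\item[(F3)] If the masses of a distribution on $J$ points are multiples of $1/d$, then $d$ independent draws from it have exactly this empirical distribution with probability at least $(d+1)^{-J}$ \cite[Theorem~11.1.4]{CT}.
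\end{itemize}

The following properties of the oracle rule are of a standard kind (cf. \cite{JZ}), and we prove them for completeness.

\begin{lemma}\label{lemOracle}
Fix any $\theta\in\R^d$ and let $t^\star$ be the rule \eqref{rule} at unit noise level. Let $x=\theta_I+g_0$, with $I$ uniform on $\{1,\dots,d\}$ and $g_0\sim N(0,1)$ independent, and let $\varrho=\theta_I-t^\star(x)$.
\begin{itemize}
\item[(a)] $\E[\varrho\mid x]=0$, $\E\varrho^2=r(\theta,1)/d$ and $\E e^{\varrho^2/16}\le\sqrt2$.
\item[(b)] There is a $C\log d$-Lipschitz function $t:\R\to\R$ which agrees with $t^\star$ at all points within $3\sqrt{\log d}$ of a coordinate of $\theta$.
\item[(c)] As $s\to1$, $r(\theta,s)\le r(\theta,1)+o(1)\,d$, uniformly in $\theta$ and $d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first two claims hold since $t^\star(x)=\E[\theta_I\mid x]$. As $\varrho=\E[g_0\mid x]-g_0$, the Cauchy--Schwarz and Jensen inequalities give $\E e^{\varrho^2/16}\le\E e^{g_0^2/4}=\sqrt2$.

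(b) Let $\ell=\log d$, and let $x$ be within $4\sqrt\ell$ of a coordinate of $\theta$. The denominator of \eqref{rule} is at least $d^{-8}$. So the indices with $|x-\theta_i|>5\sqrt\ell$ contribute at most $25\ell\,d^{9-25/2}$ to $\E[(\theta_I-x)^2\mid x]$, and this conditional moment is at most $C\ell$. Hence
\[
|t^\star(x)-x|\le C\sqrt\ell,\qquad0\le(t^\star)'(x)=\mathrm{Var}(\theta_I\mid x)\le C\ell .
\]
Use the second bound for pairs of points at distance at most one, and the first for the other pairs. It follows that $t^\star$ is $C\ell$-Lipschitz on the set in the statement, and it can be extended to $\R$ with the same constant.

(c) Apply $t^\star$ when the noise level is $s$. By the Cauchy--Schwarz inequality, its risk per coordinate changes by at most $(H\,\E\varrho^4)^{1/2}$, in which $H$ is the chi-square divergence of $N(0,s^2)$ from $N(0,1)$. We have $H\to0$, and $\E\varrho^4\le C$ by (a).
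\end{proof}

\end{document}
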